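# The Memory Cost of Secrecy in Finite-State Encryption Under Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information lossless finite-state encrypters whose only randomness is the key and whose output is observed as it is emitted. For every individual sequence, the infimum key rate compatible with a zero rate of maximal leakage is the topological entropy of the sequence, which may be far above its Lempel–Ziv complexity. At lower key rates, we ask how small the leakage rate can be with $s$ states. We find the exact exponent for sequences with the word frequencies of an irreducible hidden Markov source, at every key rate $R$ strictly between the entropy rate of the source and the growth rate of its support. Let $R$ be the Rényi entropy rate of order $1/(1+\theta)$. The least leakage rate is $s^{-\theta+o(1)}$ if the state may depend on the key, and $s^{-\min\{1,\theta\}+o(1)}$ if it depends on the plaintext alone. Both exponents are attained universally.

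## 1. Introduction

Shannon [15] related the key consumption of a cipher to the entropy of its source. For individual sequences, the role of entropy has been played by the Lempel–Ziv (LZ) complexity [19]. Ziv [17] obtained it as the minimum key rate against a finite-state eavesdropper (see also [11]), and Merhav [10] obtained it for finite-state encrypters. Under the secrecy criteria of both works, it is optimal to apply a one-time pad to the output of the LZ algorithm.

More recently, Merhav [12] studied finite-state encrypters under the maximal leakage of Issa, Wagner and Kamath [5]. He proved that, up to vanishing terms, the key rate is at least the LZ complexity minus the leakage rate, and he matched this bound by LZ compression and partial encryption. As he points out, this scheme has a number of states exponential in the length of the plaintext. A fixed machine is obtained by restarting the algorithm in every block.

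Restarting, however, has a price in secrecy. An eavesdropper who watches the line sees the compressed length of every block, and so the leakage grows linearly with time. This raises two questions. Can a fixed machine avoid linear leakage and still save key? When it cannot, how much memory does a given leakage rate require? We study both in the setting of [12], where the encrypter has no private randomness and the eavesdropper sees the output of each step.

We answer the first question for every sequence. The threshold key rate for sublinear leakage is the topological entropy of the sequence. If the leakage must be bounded, no key can be saved at all.

We answer the second question, on the exponential scale, for sequences with the word frequencies of an irreducible hidden Markov source. Suppose that the key rate lies strictly between the entropy rate of the source and the growth rate of its support, and equals its Rényi entropy rate of order $1/(1+\theta)$. Then the best $s$-state encrypter leaks $s^{-\theta+o(1)}$ bits per symbol. If the state is driven by the plaintext alone, as in [12], the exponent saturates at one: for all $\theta>1$, the least leakage rate has exact order $(\log s)/s$. By comparison, the blockwise LZ cipher leaks at a rate of order at least $1/\log s$.

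Several ingredients come from earlier work. Rényi entropy governs exponential moments of code lengths (Campbell [2]) and buffer overflow in variable-length coding (Jelinek [6], Jelinek and Schneider [7]). The optimality of LZ coding for length overflow is due to Merhav [9]. Our overflow estimates adapt these ideas. Limiting leakage by changing an output schedule rarely is the principle of predictive mitigation [1], and it is well known that randomization can save memory [3]. Mestel [13] proved that deterministic transducers leak either at most logarithmically or linearly, but did not consider key consumption. The main contribution here is a pair of converse theorems that assume no buffer or other structure in the encrypter, together with a universal scheme that meets them.

Section 2 contains notation, background and the formulation of the problem. Section 3 states the converse theorems, derives the direct theorem and discusses the results. The converse theorems are proved in Sections 4 and 5.

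## 2. Notation Conventions, Background and Problem Formulation

### 2.1 Notation Conventions

The plaintext alphabet $\mathcal X$ has $\alpha\ge2$ letters, and $\boldsymbol x=(x_1,x_2,\ldots)$ is an individual sequence over it. We write $w_i^j=(w_i,\ldots,w_j)$ and $w^j=w_1^j$. Random variables are denoted by capital letters, and logarithms are to base 2. The letter $c$ denotes a positive constant whose value may change between occurrences.

### 2.2 Background

#### 2.2.1 Maximal Leakage of Information

The maximal leakage of a channel $W$ with unrestricted input is $\log\sum_y\max_wW(y|w)$. It measures how much the output can increase the probability of guessing a randomized function of the input [5]. It also upper bounds the mutual information for every input distribution. To see this, take $Q(y)$ proportional to $\max_wW(y|w)$ in $I(X;Y)\le\mathbb E\log[W(Y|X)/Q(Y)]$.

#### 2.2.2 Lempel–Ziv Coding

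The LZ78 algorithm defines a prefix code on $\mathcal X^b$ for every $b$. Let $LZ(w)$ be its length function. We use the following consequence of Theorems 1 and 2 of [19]. For every $b_0$ and every prefix code on $\mathcal X^{b_0}$ with length function $\ell$,
$$LZ(w)\le\sum_{i=1}^{\lfloor b/b_0\rfloor}\ell\big(w_{(i-1)b_0+1}^{ib_0}\big)+o(b),\tag{1}$$
uniformly in $w\in\mathcal X^b$. In particular, $L_b:=\max_wLZ(w)=O(b)$.

#### 2.2.3 Topological and Rényi Entropies

Let $N_m(\boldsymbol x)$ be the number of distinct words of length $m$ in $\boldsymbol x$. The *topological entropy* of $\boldsymbol x$ is
$$h(\boldsymbol x)=\lim_{m\to\infty}\frac1m\log N_m(\boldsymbol x).$$
This quantity appears in Ziv's work on fixed-rate coding [18]. A sequence that lists all words, separated by much longer runs of one letter, has $h(\boldsymbol x)=\log\alpha$ and zero finite-state compressibility.

A *hidden Markov source* $\mu$ has a finite state set $\mathcal A$. In state $A_i=a$, it emits $X_i=x$ and moves to $A_{i+1}=a'$ with probability $p(x,a'|a)$. Throughout, the state chain is irreducible, and $\mu$ is the stationary law of the output. We write $\mu(\cdot|a)$ for the law given $A_1=a$. If $1/\kappa$ is the least stationary probability of a state, then $\mu(v|a)\le\kappa\mu(v)$, and hence
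$$\mu(uv)\le\kappa\,\mu(u)\mu(v)\quad\text{for all words }u,v.\tag{2}$$

Let $H(\mu)$ be the entropy rate, and let $h(\mu)$ be the exponential growth rate of the number of words of positive probability. For $\theta>0$, the Rényi entropy rate of order $\beta=1/(1+\theta)$ is
$$R_\mu(\theta)=\lim_{m\to\infty}\frac{1+\theta}{\theta m}\log\sum_{w\in\mathcal X^m}\mu(w)^\beta .$$
This function is continuous and nondecreasing. It tends to $H(\mu)$ as $\theta\to0$ and to $h(\mu)$ as $\theta\to\infty$. Every $R\in(H(\mu),h(\mu))$ is attained at exactly one point, denoted $\theta_\mu(R)$. These facts are verified in Appendix A.

We call $\boldsymbol x$ *$\mu$-typical* if every word $w$ occurs in it with limiting frequency $\mu(w)$, counting overlapping occurrences. No rate of convergence is assumed. Such a sequence has finite-state compressibility $H(\mu)$ [19], and $h(\boldsymbol x)\ge h(\mu)$.

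### 2.3 Problem Formulation

An encrypter $E=(\mathcal X,\mathcal Y,\mathcal Z,f,g,\Delta)$ has a finite state set $\mathcal Z$, an initial state $z_1=z_\star$, and a finite set $\mathcal Y$ of binary output strings, possibly including the empty string. The key is an infinite sequence of independent fair bits. At time $i$, the encrypter reads $x_i$, takes the string $k_i$ of the next $\Delta(z_i,x_i)$ unused key bits, and computes
$$y_i=f(z_i,x_i,k_i),\qquad z_{i+1}=g(z_i,x_i,k_i).$$
We call $E$ *plaintext-driven* if $g$ does not depend on $k_i$. This is the machine model of [12]. Without loss of generality, all states are reachable from $z_\star$.

We call $E$ *information lossless* (IL) if, for every starting state, every key sequence and every $m$, the map $x^m\mapsto(y^m,z_{m+1})$ is one-to-one.

**Remark 1.** The definition in [12] lists the consumed key segments among the data given to the decrypter. We give it the key sequence, but not the number of bits consumed, since that number depends on the plaintext and is not transmitted.

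Let $K_n$ be the number of key bits consumed in $n$ steps. The key rate on $\boldsymbol x$ is
$$\sigma_E(\boldsymbol x)=\limsup_{n\to\infty}\frac{\mathbb EK_n}{n}.$$
For a plaintext-driven encrypter, $K_n$ is deterministic. Let $P(y|w,z)$ be the probability of the output vector $y\in\mathcal Y^n$ when $w\in\mathcal X^n$ is read from state $z$, and put
$$V_n(z)=\sum_{y\in\mathcal Y^n}\max_{w\in\mathcal X^n}P(y|w,z).$$
The leakage and the leakage rate are
$$\mathcal L_n(E)=\log V_n(z_\star),\qquad\lambda(E)=\limsup_{n\to\infty}\frac{\mathcal L_n(E)}n .$$
Thus, as in [12], losslessness and secrecy concern all plaintexts, whereas the key rate is measured on $\boldsymbol x$. Our object of study is
$$\lambda_s^*(\boldsymbol x,R)=\inf\{\lambda(E):\ E\text{ is IL},\ |\mathcal Z|\le s,\ \sigma_E(\boldsymbol x)\le R\}.$$
The same infimum over plaintext-driven encrypters is denoted by $\lambda_s(\boldsymbol x,R)$. Clearly, $\lambda_s\ge\lambda_s^*$.

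## 3. Main Results

The first converse theorem holds for all sequences. It is proved in Section 4.

**Theorem 1.** *Let $\boldsymbol x$ be any sequence, and let $E$ be an IL encrypter with $\sigma_E(\boldsymbol x)\le R$.*

*(a) If $R<\log\alpha$, then $\mathcal L_n(E)\ge\log n-O(1)$.*

*(b) If $R<h(\boldsymbol x)$, then $\lambda(E)>0$.*

*(c) If $R<h(\boldsymbol x)$ and $E$ is plaintext-driven with at most $s$ states, then $\lambda(E)\ge c/s$, where $c$ depends only on $\boldsymbol x$ and $R$.*

The second converse theorem is proved in Section 5.

**Theorem 2.** *Let $\mu$ be a hidden Markov source and let $\boldsymbol x$ be $\mu$-typical. The following bounds hold for all large $s$, with $c$ independent of $s$ and $\boldsymbol x$.*

*(a) If $R<R_\mu(\theta)$, then $\lambda_s^*(\boldsymbol x,R)\ge c\,s^{-\theta}/\log s$.*

*(b) If $R<h(\mu)$, then $\lambda_s(\boldsymbol x,R)\ge c(\log s)/s$.*

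We turn to achievability, beginning with $R>h(\boldsymbol x)$. Choose $b$ with $\lceil\log N_b(\boldsymbol x)\rceil\le bR$, and read the plaintext in $b$-blocks. As long as the blocks are words of $\boldsymbol x$, send their indices, of length $\lceil\log N_b(\boldsymbol x)\rceil$, under a one-time pad. Starting with the first other block, send every block as $\lceil b\log\alpha\rceil+1$ bits under a one-time pad. This encrypter is IL and plaintext-driven. The law of its output depends only on the switching time, so $\mathcal L_n\le\log(n+1)$.

For lower key rates, we need an encrypter that resumes compression after an atypical stretch, but only after a long wait. Fix $R>0$ and a target exponent $\eta>0$. For large $s$, put
$$b=\lfloor\sqrt{\log s}\rfloor,\qquad q=\lfloor bR\rfloor-2,\qquad B=\lfloor\log s-b\log\alpha\rfloor-2,\qquad F=B+L_b+1 .$$
The encrypter alternates between two modes, starting with the first.

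*Compressing mode.* This mode begins with an empty queue of bits. After every $b$ plaintext symbols, their LZ78 codeword is appended to the queue.

- If the queue now has at most $B+q$ bits, its first $q$ bits (all of them, if there are fewer) are removed. They are extended by $10\cdots0$ to length $q+1$ and sent under a one-time pad.
- Otherwise, there is an *overflow*. The whole queue is extended by $10\cdots0$ to length $F$ and sent under a one-time pad, and the holding mode begins.

*Holding mode.* Each plaintext symbol is sent as $\lceil\log\alpha\rceil$ bits under a one-time pad. After $T$ symbols, the compressing mode begins again. We use one of two timers.

- The *deterministic timer*, available for $\eta\le1$, counts to $T=\lfloor s^\eta/2\rfloor$. The resulting encrypter is plaintext-driven.
- The *random timer* reads $d=\lceil\eta\log s\rceil$ additional key bits per step, and records a success if they are all zero. It stops at the $d$-th success. It has $d$ states, and $\mathbb ET=d2^d$.

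The compressing mode needs at most $\alpha^b2^{B+1}\le s/2$ states, so the total is at most $s$.

The encrypter is IL. Since $F>q+1$, the decrypter recognizes overflows, and it can follow the timer using the key. It therefore knows the key position at all times, and can remove the pads and the extensions. The remaining bits, with the initial and final states, give all the codewords and uncompressed symbols.

To bound the leakage, consider the *schedule*, that is, the times at which the mode changes. Given the schedule, the output lengths are fixed and the output bits are uniform, whatever the plaintext. Hence $V_n(z_\star)$ is at most the sum, over schedules, of their largest probabilities over plaintexts.

A schedule up to time $n$ consists of $j\le n$ complete cycles and at most one further overflow time. Let $a_i\ge1$ and $t_i$ be the compressing and holding durations of cycle $i$. The holding times are independent copies of $T$, so under any plaintext the schedule has probability at most $\prod_{i\le j}\Pr\{T=t_i\}$. Since $\sum_i(a_i+t_i)\le n$, for every $\gamma>0$,
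$$V_n(z_\star)\le(n+1)\,e^{\gamma n}\sum_{j=0}^n\left(\frac{\mathbb Ee^{-\gamma T}}{e^\gamma-1}\right)^j .$$
Consequently,
$$\mathbb Ee^{-\gamma T}\le\gamma\quad\Longrightarrow\quad\lambda(E)\le\gamma\log e.\tag{3}$$
For the deterministic timer, (3) applies with $\gamma=(\ln T)/T$. For the random timer, take $\gamma=2^{-d}$. Then $T$ is a sum of $d$ independent geometric variables with parameter $\gamma$, and
$$\mathbb Ee^{-\gamma T}=\left(\frac{\gamma}{e^\gamma-1+\gamma}\right)^d\le2^{-d}=\gamma .$$

It remains to bound the key rate. Let $\boldsymbol x$ be $\mu$-typical with $R_\mu(\eta)<R$. Choose $\theta>\eta$ with $R_\mu(\theta)<R$, and let $\beta=1/(1+\theta)$. A Shannon code, with a flag bit for words of probability zero, gives a prefix code on $\mathcal X^{b_0}$ satisfying
$$\ell(w)\le2-\log\frac{\mu(w)^\beta}{\sum_v\mu(v)^\beta}\quad\text{whenever }\mu(w)>0 .$$
For this code, $\mathbb E_\mu2^{\theta\ell}\le4^\theta\big(\sum_v\mu(v)^\beta\big)^{1+\theta}$. Apply (1) and (2), and let $b\to\infty$ and then $b_0\to\infty$. This gives
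$$\limsup_{b\to\infty}\frac1b\log\mathbb E_\mu2^{\theta LZ(X^b)}\le\theta R_\mu(\theta).$$
Since $q/b\to R$, we have $\kappa\,\mathbb E_\mu2^{\theta[LZ(X^b)-q]}\le1/2$ for large $s$.

Call a word of $j$ blocks *heavy* if its $j$ codewords have total length above $B+jq$. By (2) and Markov's inequality, the heavy words of $j$ blocks have total probability at most $2^{-\theta B}2^{-j}$.

Every overflow occurs at the end of a heavy word, formed by the blocks encoded since the queue was last empty. The words belonging to different overflows are disjoint, so up to time $n$ at most $n/(Jb)$ of them have more than $J$ blocks. Those with at most $J$ blocks are counted by typicality. Letting $n\to\infty$ and then $J\to\infty$, we find that there are at most $n(2^{-\theta B}+o(1))$ overflows, uniformly in the key. Therefore, with $d=0$ for the deterministic timer,
$$\sigma_E(\boldsymbol x)\le\frac{q+1}b+2^{-\theta B}\big[F+(\lceil\log\alpha\rceil+d)\,\mathbb ET\big]\le R-\frac1b+s^{\eta-\theta+o(1)} .$$
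This is below $R$ for large $s$. We have established the direct theorem.

**Theorem 3.** *(a) For every $\boldsymbol x$ and $R>h(\boldsymbol x)$, some plaintext-driven IL encrypter has $\sigma_E(\boldsymbol x)\le R$ and $\mathcal L_n(E)\le\log(n+1)$.*

*(b) For $R,\eta>0$ and large $s$, there is an IL encrypter with at most $s$ states and $\lambda(E)\le s^{-\eta}\log e$. If $\eta\le1$, there is also a plaintext-driven one with $\lambda(E)\le3s^{-\eta}\log s$. Both depend only on $\alpha,R,\eta,s$ and have the following property. For every hidden Markov source with $R_\mu(\eta)<R$ and all $s\ge s_0(\mu,R,\eta)$, their key rate is at most $R$ on every $\mu$-typical sequence.*

Combining the three theorems gives our main result.

**Theorem 4.** *(a) For every sequence $\boldsymbol x$,*
$$\inf_{E:\ \lambda(E)=0}\sigma_E(\boldsymbol x)=h(\boldsymbol x),\qquad\inf_{E:\ \sup_n\mathcal L_n(E)<\infty}\sigma_E(\boldsymbol x)=\log\alpha,$$
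*whether $E$ ranges over all IL encrypters or only the plaintext-driven ones.*

*(b) Let $\boldsymbol x$ be typical for a hidden Markov source $\mu$, let $H(\mu)<R<h(\mu)$, and put $\theta=\theta_\mu(R)$. As $s\to\infty$,*
$$\lambda_s^*(\boldsymbol x,R)=s^{-\theta+o(1)},\qquad\lambda_s(\boldsymbol x,R)=s^{-\min\{1,\theta\}+o(1)} .$$
*If $\theta>1$, then $\lambda_s(\boldsymbol x,R)=\Theta((\log s)/s)$.*

Indeed, (a) follows from Theorem 1, Theorem 3(a) and the one-time pad on uncompressed blocks. For (b), use Theorem 2 with exponents decreasing to $\theta$, and Theorem 3(b) with $\eta$ increasing to $\theta$. For plaintext-driven encrypters with $\theta>1$, take $\eta=1$.

*Discussion.*

1. The blockwise LZ cipher, implemented by storing a block, has about $\alpha^b$ states. Since its codewords have at least two lengths, it leaks at least one bit per block. Its number of states is thus at least exponential in $1/\lambda$. Under the assumptions of Theorem 4(b), the necessary and sufficient number is $(1/\lambda)^{1/\theta+o(1)}$, or $(1/\lambda)^{\max\{1,1/\theta\}+o(1)}$ for plaintext-driven machines. There is no conflict with the direct theorem of [12], whose machine grows with the plaintext.

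2. Remark 1 of [12] regards memory of past key bits as having no practical benefit. Theorem 4(b) shows that it improves the exponent exactly when $\theta>1$, in our model where the state also controls key consumption. A plaintext-driven machine that can return to its compressing mode can be steered there within $s$ steps. A random timer can enforce a much longer wait.

3. For a binary memoryless source with letter probabilities $0.1$ and $0.9$, we have $H(\mu)\approx0.469$, $R_\mu(1)=\log1.6\approx0.678$ and $h(\mu)=1$. Every encrypter with key rate below 1 on a typical sequence leaks linearly. For plaintext-driven encrypters, all key rates strictly between $\log1.6$ and $1$ give the same order of leakage.

4. Two features of the model are essential. First, the eavesdropper sees the vector $y^n$, as in the definitions of [12] (compare the "parsing information" of [8]). If she saw only the final concatenation, the blockwise LZ cipher would reveal only its total length. Second, there are no private coins. With free coins, every encrypted codeword could be extended to a common length, which gives perfect secrecy but no ciphertext compression. Our converse proofs remain valid with private coins if $K_n$ counts both coins and key bits, since (4) and (5) below still hold. The value $\log\alpha$ in Theorem 4(a) parallels the known ciphertext entropy bound for perfect secrecy [4].

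5. We have not determined the $s^{o(1)}$ factors, except for plaintext-driven encrypters with $\theta>1$. Nor have we determined the decay in $s$ for sequences without hidden Markov statistics.

## 4. Proof of Theorem 1

Let $E$ be IL with at most $s$ states. For a fixed key and starting state, at most $s$ words of length $m$ produce a given output $y$. Averaging over the key gives
$$\sum_{w\in\mathcal X^m}P(y|w,z)\le s.\tag{4}$$
Also, if some run from $z$ on $w$ consumes $K$ key bits and produces $y$, then
$$P(y|w,z)\ge2^{-K}.\tag{5}$$

A *component* is a strongly connected component of the graph of possible state transitions. For $C\subseteq\mathcal Z$ and $z\in C$, let $P_C(y|w,z)$ be the probability of producing $y$ while all states, including the last, stay in $C$. Put $V_n^C(z)=\sum_y\max_wP_C(y|w,z)$.

**Lemma 1.** *For every state $z$, $\limsup_n\frac1n\log V_n(z)\le\lambda(E)$. If $C$ is a component and $z\in C$, then:*

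*(i) $\lambda(E)=0$ implies $\sup_nV_n^C(z)<\infty$;*

*(ii) if $E$ is plaintext-driven, then $\log V_n^C(z)\le(n+s)\lambda(E)$ for all $n\ge1$.*

*Proof.* Let $M_n(z,z')=\sum_y\max_wP(y,z'|w,z)$, where $z'$ is the final state. Concatenating maximizing words gives
$$V_{m+n}(z_\star)\ge M_m(z_\star,z)V_n(z),\qquad M_{n+m}(z,z'')\ge M_n(z,z')M_m(z',z'').$$
The first inequality and reachability prove the first assertion. The second gives $M_n(z,z)^j\le V_{jn}(z)$, and hence $M_n(z,z)\le2^{n\lambda(E)}$.

For each $z'\in C$, fix $m$ with $M_m(z',z)>0$. If $\lambda(E)=0$, then $M_n(z,z')\le1/M_m(z',z)$ for all $n$. Since $V_n^C(z)\le\sum_{z'\in C}M_n(z,z')$, this proves (i).

For (ii), we may assume $V_n^C(z)>0$, so that every state of $C$ has a transition inside $C$. Let $v_n=\min_{z'\in C}V_n^C(z')$. The plaintext now determines the final state. Each maximizing word can therefore be continued by maximizing words for its own final state, which gives $v_{n+m}\ge v_nv_m$. Hence $v_n\le2^{n\lambda(E)}$. From any state of $C$, we can reach $z$ in fewer than $s$ steps, read $n$ symbols, and then remain in $C$ until time $n+s$. Thus $v_{n+s}\ge V_n^C(z)$. ∎

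The next lemma says that the eavesdropper can locate the time at which a plaintext of low key consumption becomes unpredictable. The estimator is of the cumulative-sum type [14].

**Lemma 2.** *Let $0\le r<r_2$, $\Gamma\ge1$, $0<\delta,p\le1$, $z\in C\subseteq\mathcal Z$ and $w\in\mathcal X^n$. Assume the following.*

*(i) When $w$ is read from $z$, with probability at least $\delta$ the state stays in $C$ and $K_n\le nr$.*

*(ii) For every $1\le t\le n$, there is a random word $U$ of length $n-t$, independent of the key, such that*
$$\Pr\{U^j=u\}\le\Gamma2^{-jr_2}\quad\text{for all }j\le n-t\text{ and }u\in\mathcal X^j.\tag{6}$$
*Moreover, from every state of $C$ to which $w^t$ can lead from $z$, the encrypter stays in $C$ while reading $U$ with probability at least $p$.*

*Then, with $c$ depending only on $r$ and $r_2$,*
$$V_n^C(z)\ge\frac{c\,\delta pn}{\log(2s\Gamma/p)} .$$

*Proof.* Let $r_1=(r+r_2)/2$ and $Q=P(\cdot|w,z)$. For $y\in\mathcal Y^n$, define
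$$S_0=0,\qquad S_t=-\log Q(y^t)-tr_1\in(-\infty,\infty].$$
Let $\tau(y)$ be the last minimizer of $S_t$ over $0\le t\le n$. Call $t\ge1$ a *record* if $S_t<S_{t'}$ for all $t'<t$.

On the event in (i), inequality (5) gives $S_n\le-n(r_1-r)$. Since $S_t\ge S_{t-1}-r_1$, there are then at least $n(r_1-r)/r_1$ records. Let $\mathcal R_t$ be the event that $t$ is a record and the state stays in $C$ through step $t$. Then
$$\sum_{t=1}^n\Pr(\mathcal R_t)\ge\delta n\,\frac{r_1-r}{r_1}.\tag{7}$$

Now replace the plaintext by $w^tU$, keeping $Q$ and $\tau$ unchanged. This does not affect $\Pr(\mathcal R_t)$. Condition on a history of $t$ steps in $\mathcal R_t$. A continuation $y'$ of length $j$ has $S_{t+j}\le S_t$ only if $Q(y'|y^t)\ge2^{-jr_1}$, and there are at most $2^{jr_1}$ such continuations. By (4) and (6), each has conditional probability at most $s\Gamma2^{-jr_2}$.

Choose an integer $j_0=O(\log(2s\Gamma/p))$ with
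$$\sum_{j\ge j_0}s\Gamma2^{-j(r_2-r_1)}\le p/2 .$$
With conditional probability at least $p/2$, the state stays in $C$ and $S_{t+j}>S_t$ for all $j_0\le j\le n-t$. In that case, $t\le\tau<t+j_0$. Hence
$$\sum_{y:\ t\le\tau(y)<t+j_0}\max_vP_C(y|v,z)\ge\frac p2\Pr(\mathcal R_t).$$
Sum over $t$. Each $y$ is counted at most $j_0$ times, so (7) completes the proof. ∎

*Proof of (a).* Take $R<r<r_2=\log\alpha$, $C=\mathcal Z$, $z=z_\star$ and $w=x^n$. Markov's inequality gives condition (i) for all large $n$, with a fixed $\delta>0$. A uniform $U$ gives (ii) with $\Gamma=p=1$. Thus $V_n(z_\star)\ge cn$.

For the other two parts, fix $R<r'<r<r_2<h(\boldsymbol x)$. Appendix B provides a random infinite sequence $\Xi$, all of whose prefixes occur infinitely often in $\boldsymbol x$, such that
$$\Pr\{\Xi^j=u\}\le\Gamma_02^{-jr_2}\quad\text{for all }j\text{ and }u.\tag{8}$$
Here $\Gamma_0\ge1$ depends only on $\boldsymbol x$ and $r_2$.

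*Proof of (b).* Run $E$ on $\boldsymbol x$. By Markov's inequality, $\Pr\{K_n\le nr'\}\ge2\delta_0$ for some $\delta_0>0$ and all large $n$. The state changes component at most $s-1$ times. Choose $t_0$ so that the probability of a change after time $t_0$ is at most $\delta_0$, and put $\delta=\delta_0/s$. For some component $C$ and infinitely many $n$,
$$\Pr\{K_n\le nr'\text{ and }Z_i\in C\text{ for all }i>t_0\}\ge\delta .$$
Conditioning on the state at the beginning of a segment gives two conclusions. First, condition (i) of Lemma 2 holds for words $w$ of arbitrarily large length, each with some $z\in C$. Second, for every word $u$ that occurs in $\boldsymbol x$ after time $t_0$, there is a state $z(u)\in C$ from which $u$ is read inside $C$ with probability at least $\delta$.

For each ordered pair of states of $C$, fix a *connecting word*, of length less than $s$, that leads from the first to the second with positive probability. Such a passage stays in $C$. Let $p_1$ be the least of these probabilities.

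Let $w$ satisfy (i) and have length $n$. To construct $U$, draw $\Xi$ and an independent uniform state $z'\in C$. Write the connecting word from $z'$ to $z(\Xi^n)$, append $\Xi$, and truncate to length $n-t$. Summing (8) over the possible lengths of the connecting word shows that (6) holds with
$$\Gamma=s\Gamma_02^{sr_2}.\tag{9}$$
The guess $z'$ is correct with probability at least $1/s$, so (ii) holds with $p=p_1\delta/s$. None of $\delta,p,\Gamma$ depends on $n$. By Lemma 2, $\max_{z\in C}V_n^C(z)$ is unbounded, and Lemma 1(i) gives $\lambda(E)>0$.

*Proof of (c).* The state sequence along $\boldsymbol x$ is now deterministic, and it stays in one component $C$ after some time $t_0$. Since $\sigma_E(\boldsymbol x)<r$, for every $n$ some segment of length $n$ after $t_0$ consumes at most $nr$ key bits. Thus (i) holds with $\delta=1$.

Construct $U$ as above, but take $z'$ to be the state actually reached by $w^t$. Then (ii) holds with $p=1$ and $\Gamma$ as in (9). Since $\log(2s\Gamma)=O(s)$, Lemma 2 gives $V_n^C(z)\ge2$ for some $n=O(s)$, with constants depending only on $\boldsymbol x$ and $R$. By Lemma 1(ii), $\lambda(E)\ge1/(n+s)$. This completes the proof of Theorem 1. ∎

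## 5. Proof of Theorem 2

Let $E$ be IL, with at most $s$ states and $\sigma_E(\boldsymbol x)\le R$. When the source $\mu$ drives $E$, the pairs $(A_i,Z_i)$ form a finite Markov chain. We first transfer the key constraint from $\boldsymbol x$ to this chain.

**Lemma 3.** *The chain has a closed irreducible class $\mathcal K$ whose stationary mean key consumption per step is at most $R$.*

*Proof.* Suppose that all such classes have means above some $r>R$. By the ergodic theorem for finite chains, $\Pr\{K_N\le Nr\}\to0$ when $X^N\sim\mu$ and the encrypter starts from any fixed state. Define
$$\phi_N(w)=\min_z\mathbb E[K_N|w,z]\ \ge\ Nr\Big(1-\sum_z\Pr\{K_N\le Nr\,|\,w,z\}\Big).$$
Then $\sum_w\mu(w)\phi_N(w)>NR$ for some large $N$. In the run on $\boldsymbol x$, each step belongs to at most $N$ windows of length $N$, so
$$N\,\mathbb EK_n\ge\sum_{t=0}^{n-N}\phi_N(x_{t+1}^{t+N}).$$
Dividing by $nN$ and using typicality gives $\sigma_E(\boldsymbol x)>R$, a contradiction. ∎

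We also need two facts about the source, which are proved in Appendix C.

**Lemma 4.** *Let $0<r_2<R_\mu(\theta)$.*

*(i) There are $a_0\in\mathcal A$, an integer $k$ and a set $\mathcal W\subseteq\mathcal X^k$ with $|\mathcal W|\ge2^{kr_2}$, such that every word of $\mathcal W$ can be emitted along a path from $a_0$ to $a_0$.*

*(ii) For every $\Gamma\ge1$, there is $c>0$ such that for all large $s$, some positive integer $m\le(\log s)/c$ has the following property. For all $a\in\mathcal A$ and $G\subseteq\mathcal X^m$,*
$$|G|\le\Gamma s2^{mr_2}\quad\Longrightarrow\quad\mu(\mathcal X^m\setminus G\,|\,a)\ge cs^{-\theta}.$$

*Proof of (a).* Fix $R<r_1<r_2<R_\mu(\theta)$, and let $\delta=1-r_1/r_2$. Take $m$ from Lemma 4(ii) with $\Gamma=2/\delta$.

We begin with a single block. Let $W$ be any channel on $\mathcal X^m$ with $\sum_wW(y|w)\le s$ for all $y$. Let its input $X$ have law $\mu(\cdot|a)$, and let $Q$ be the law of its output $Y$. We claim that
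$$H(Y)\le mr_1\quad\Longrightarrow\quad I(X;Y)\ge cs^{-\theta}.\tag{10}$$
The set $\mathcal B=\{y:Q(y)\ge2^{-mr_2}\}$ has at most $2^{mr_2}$ elements, and $Q(\mathcal B)\ge\delta$ by Markov's inequality. Let $G=\{w:W(\mathcal B|w)\ge\delta/2\}$. Since $\sum_wW(\mathcal B|w)\le s|\mathcal B|$, we have $|G|\le\Gamma s2^{mr_2}$. For $w\notin G$, Pinsker's inequality gives $D(W(\cdot|w)\|Q)\ge\delta^2/2$. Averaging over $w$ and applying Lemma 4(ii) proves (10).

Now run the stationary chain on $\mathcal K$ for $N=Jm$ steps, and write $\lambda=\lambda(E)$. In what follows, $E$ and $m$ are fixed and $J\to\infty$. Mutual information is at most maximal leakage, so Lemma 1 gives
$$I(A^{N+1},X^N;Y^N|Z_1)=I(X^N;Y^N|Z_1)\le\max_z\log V_N(z)\le N\lambda+o(N).\tag{11}$$
By (5), $H(Y^N|X^N,Z_1)\le\mathbb EK_N\le NR$. Therefore,
$$H(Y^N|Z_1)\le N(R+\lambda)+o(N).\tag{12}$$

Let $\bar X_j$ and $\bar Y_j$ be the $j$-th input and output blocks. With $t=(j-1)m$, let $\Pi_j=(Z_1,A^{t+1},X^t,Y^t)$. By the chain rule, (11) and (12) imply
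$$\frac1J\sum_{j=1}^JI(\bar X_j;\bar Y_j|\Pi_j)\le m\lambda+o(1),\qquad\frac1J\sum_{j=1}^JH(\bar Y_j|\Pi_j)\le m(R+\lambda)+o(1).\tag{13}$$
Given $\Pi_j$, the block $\bar X_j$ has law $\mu(\cdot|A_{t+1})$ and is independent of $Z_{t+1}$. The conditional channel from $\bar X_j$ to $\bar Y_j$ is therefore
$$W(y|w)=\sum_z\Pr\{Z_{t+1}=z|\Pi_j\}\,P(y|w,z).$$
By (4), it satisfies $\sum_wW(y|w)\le s$. Thus (10) applies to every realization of $\Pi_j$.

We may assume $\lambda\le(r_1-R)/2$, since otherwise the assertion is immediate. Choose $j$ uniformly at random. By the second inequality of (13) and Markov's inequality, the entropy of $\bar Y_j$ given the realized $\Pi_j$ is at most $mr_1$ with probability at least $(r_1-R)/(2r_1)-o(1)$. On this event, (10) bounds the conditional mutual information from below. The first inequality of (13) now gives $m\lambda\ge cs^{-\theta}$. Since $m=O(\log s)$, part (a) follows.

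*Proof of (b).* Let $E$ be plaintext-driven. Choose $r_2$ and $\theta$ with $R<r_2<R_\mu(\theta)$, and take $a_0,k,\mathcal W$ from Lemma 4(i). The encrypter states that appear in $\mathcal K$ lie in one component $C$.

By Lemma 3, some path of $s$ steps in $\mathcal K$ consumes at most $sR$ key bits. Let $w$ be its plaintext and $z$ its first encrypter state. Condition (i) of Lemma 2 then holds with $n=s$, $r=R$ and $\delta=1$.

After $t$ steps of this path, the source is in some state $a$. Let $U$ begin with a word of length less than $|\mathcal A|$ that the source can emit from $a$ to $a_0$. Continue with independent uniform words of $\mathcal W$, and truncate to length $s-t$. Then (6) holds with $\Gamma=2^{(|\mathcal A|+k)r_2}$, which does not depend on $s$. The source can emit every realization of $U$ from $a$, and $\mathcal K$ is closed. Hence the encrypter stays in $C$, and $p=1$.

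Lemma 2 gives $V_s^C(z)\ge cs/\log s$. By Lemma 1(ii),
$$\lambda(E)\ge\frac1{2s}\log\frac{cs}{\log s},$$
which completes the proof of Theorem 2. ∎

## Appendix A – Properties of $R_\mu$

By (2), the sequence $\kappa^\beta\sum_{w\in\mathcal X^m}\mu(w)^\beta$ is submultiplicative. Hence $\Lambda(\beta)=\lim_m\frac1m\log\sum_w\mu(w)^\beta$ exists. It is convex, $\Lambda(1)=0$, and $R_\mu(\theta)=\Lambda(\beta)/(1-\beta)$. Thus $R_\mu$ is continuous and nondecreasing. If it takes the same value twice, then $\Lambda$ is affine on an interval ending at 1, and that value is $R_\mu(0+)$.

Let $N_m$ count the $m$-words of positive probability, and let $p_{\min}$ be the least positive value of $p(x,a'|a)$. Then
$$N_m(p_{\min}^m/\kappa)^\beta\le\sum_w\mu(w)^\beta\le N_m^{1-\beta},$$
so $R_\mu(\theta)\to h(\mu)$ as $\theta\to\infty$.

Finally, $R_\mu\ge H(\mu)$, since Rényi entropies of order below one dominate Shannon entropy. Let $p_k(w,a'|a)$ be the $k$-step kernel of the source. Bounding $\mu(X^{jk})$ from below by the joint probability of $X^{jk}$ and the states at the block boundaries gives
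$$\sum_{w\in\mathcal X^{jk}}\mu(w)^\beta=\mathbb E\,\mu(X^{jk})^{\beta-1}\le\kappa\Big[\max_a\sum_{w,a'}p_k(w,a'|a)^\beta\Big]^j .$$
Letting $j\to\infty$ and then $\beta\to1$, we get $R_\mu(0+)\le\frac1k\max_aH(X^k,A_{k+1}|A_1=a)$. Each of these entropies is at most
$$\log|\mathcal A|+\mathbb E[-\log\mu(X^k)|A_1=a]\le\log|\mathcal A|+kH(\mu)+\kappa\,\mathbb E\big|\log\mu(X^k)+kH(\mu)\big| .$$
The last term is $o(k)$ by the $L^1$ Shannon–McMillan theorem. Hence $R_\mu(0+)=H(\mu)$.

## Appendix B – Proof of Eq. (8)

Let $\Omega$ be the set of sequences all of whose words occur infinitely often in $\boldsymbol x$. It is closed and shift-invariant, and every word occurring infinitely often in $\boldsymbol x$ extends to a member of $\Omega$. Let $N'_m$ count these words of length $m$. After some time $t=t(m)$, no other $m$-words occur in $\boldsymbol x$, so $N_{jm}(\boldsymbol x)\le t+(N'_m)^j$. Thus the topological entropy of $\Omega$ is at least $h(\boldsymbol x)$.

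By the variational principle [16], this entropy is the supremum of the entropy rates of the stationary ergodic measures on $\Omega$. Choose such a measure $\nu$ with entropy rate above $r_2$. By the Shannon–McMillan–Breiman theorem, there are $j_1$ and a set of $\nu$-measure at least $1/2$ on which $\nu(u^j)\le2^{-jr_2}$ for all $j\ge j_1$. Let $\Xi$ have the law $\nu$ conditioned on this set. Then (8) holds with $\Gamma_0=2^{1+j_1r_2}$.

## Appendix C – Proof of Lemma 4

Let $\beta=1/(1+\theta)$. Any two source states are joined by a labeled path of length less than $|\mathcal A|$ and probability at least $p_0=p_{\min}^{|\mathcal A|}$. For every $l$,
$$\sum_{w\in\mathcal X^l}\mu(w)^\beta\le\sum_{a,a'}\sum_wp_l(w,a'|a)^\beta .$$
Choose the pair $(a_0,a')$ with the largest inner sum, and append a fixed return path from $a'$ to $a_0$. Let $k$ be the total length, $\pi(w)=p_k(w,a_0|a_0)$ and $\zeta=\sum_w\pi(w)^\beta$. Then $\zeta\ge p_0^\beta|\mathcal A|^{-2}\sum_{w\in\mathcal X^l}\mu(w)^\beta$. Hence, for a sufficiently large fixed $l$,
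$$(1+\theta)\log\zeta>\theta kr_2 .$$

Let $\nu=\pi^\beta/\zeta$, let $H$ be its entropy, and let $D=\sum_w\nu(w)\log[\nu(w)/\pi(w)]$. Since $\sum_w\pi(w)\le1$, we have $D\ge0$. Direct substitution gives
$$\theta H-D=(1+\theta)\log\zeta>\theta kr_2.\tag{C.1}$$
In particular, $H>kr_2$. This proves (i), with $\mathcal W$ the support of $\pi$.

By (C.1), we can fix $\epsilon>0$ such that $\xi=H-\epsilon-kr_2$ satisfies $\theta\xi\ge D+\epsilon$. Put
$$j=\left\lceil\frac{\log(4\Gamma s2^{|\mathcal A|r_2})}{\xi}\right\rceil,\qquad m=|\mathcal A|+jk .$$
Write $\nu^j$ and $\pi^j$ for the product measures. Let $\mathcal T$ be the set of $v\in\mathcal W^j$ with
$$\nu^j(v)\le2^{-j(H-\epsilon)}\quad\text{and}\quad\pi^j(v)\ge\nu^j(v)2^{-j(D+\epsilon)} .$$
By the law of large numbers, $\nu^j(\mathcal T)\ge3/4$ for large $s$.

Given $a$ and $G$, fix a path from $a$ to $a_0$ of length $i<|\mathcal A|$. Remove from $\mathcal T$ every word that occupies positions $i+1,\ldots,i+jk$ in a member of $G$. The removed mass is at most
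$$|G|2^{-j(H-\epsilon)}\le\Gamma s2^{|\mathcal A|r_2}2^{-j\xi}\le\frac14 .$$
If the source follows the fixed path and then emits one of the remaining words, its first $m$ symbols lie outside $G$. Therefore,
$$\mu(\mathcal X^m\setminus G\,|\,a)\ge\frac{p_0}2\,2^{-j(D+\epsilon)}\ge\frac{p_0}2\,2^{-j\theta\xi}\ge cs^{-\theta}.$$
Since $m=O(\log s)$, this proves (ii). ∎

## References

[1] A. Askarov, D. Zhang and A. C. Myers, "Predictive black-box mitigation of timing channels," *Proc. ACM CCS*, 2010.

[2] L. L. Campbell, "A coding theorem and Rényi's entropy," *Information and Control*, vol. 8, 1965.

[3] M. E. Hellman and T. M. Cover, "On memory saved by randomization," *Ann. Math. Statist.*, vol. 42, 1971.

[4] S.-W. Ho, T. H. Chan, A. Grant and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860.

[5] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

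[6] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inform. Theory*, vol. 14, 1968.

[7] F. Jelinek and K. Schneider, "Variable-length encoding of fixed-rate Markov sources for fixed-rate channels," *IEEE Trans. Inform. Theory*, vol. 20, 1974.

[8] Y. Kaspi and N. Merhav, "Zero-delay and causal secure source coding," arXiv:1311.4723.

[9] N. Merhav, "Universal coding with minimum probability of codeword length overflow," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[10] N. Merhav, "Perfectly secure encryption of individual sequences," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[11] N. Merhav, "Refinements and extensions of Ziv's model of perfect secrecy for individual sequences," arXiv:2405.05752.

[12] N. Merhav, "Universal encryption of individual sequences under maximal leakage," arXiv:2504.21321.

[13] D. Mestel, "Quantifying information flow in interactive systems," arXiv:1905.04332.

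[14] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[15] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[16] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[17] J. Ziv, "Perfect secrecy for individual sequences," unpublished memorandum, 1978; described in [11] and [12].

[18] J. Ziv, "Coding theorems for individual sequences," *IEEE Trans. Inform. Theory*, vol. 24, 1978.

[19] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. 24, 1978.
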